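# EXACT CONDITIONS FOR UNIVERSAL CONSISTENCY OF DOUBLY-SMOOTHED MAXIMUM LIKELIHOOD

Claude

*Autonomous unpublished manuscript*

**Abstract:** Seo and Lindsay proved that doubly-smoothed maximum likelihood is consistent in every model when the kernel is fixed and the smoothed true density has finite entropy. We let the kernel change with the sample size. Assuming only that the smoothing is asymptotically identifiable, we find a necessary and sufficient condition for consistency in every model, almost surely or in probability. For bounded convolution kernels with a logarithmic moment and bounded bandwidths $h_n$, the condition involves only the masses of balls. If, in addition, the true distribution on $\mathbb R^d$ has an absolutely continuous part, the almost sure condition is finite entropy together with $nh_n^d\to\infty$. No sequence of bounded continuous kernels vanishing at infinity works for all distributions. We give an explicit kernel of another kind for which the estimator is almost surely consistent for every distribution and every model containing it. The same estimator is asymptotically efficient in every finite-dimensional model that is continuously identifiable and regular in the Hellinger sense.

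*Key words and phrases:* Bandwidth, consistency, efficiency, entropy, Kullback-Leibler divergence, MLE.

## 1. Introduction

Maximum likelihood can fail with independent and identically distributed (IID) data because it rewards a distribution for fitting single observations too closely. One remedy, studied by Basu and Lindsay (1994), is to smooth the data and the model with the same kernel before comparing them. When the comparison uses Kullback-Leibler divergence, the result is the *doubly-smoothed maximum likelihood estimator* (DS-MLE). Seo and Lindsay (2013a, Thm. 1) proved that the DS-MLE converges weakly to the true distribution, almost surely, in any model that contains it.

That theorem has two restrictions. The smoothed true density must have finite entropy, so not every distribution is covered. The kernel must also be fixed, and Section 6.4 of that paper shows that the resulting efficiency can be arbitrarily low. Shrinking the bandwidth is the natural response, but it moves the estimator back toward maximum likelihood and its failures.

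We address both restrictions. For any asymptotically identifiable sequence of kernels, we show that consistency in every model is equivalent to one explicit law of large numbers. This recovers the theorem of Seo and Lindsay, supplies a converse, and determines how fast the bandwidth may shrink. We then construct a kernel for which the condition holds at every distribution. With that kernel, the DS-MLE also attains the information bound in regular parametric models with a continuously identifiable parameter.

Several lines of earlier work are close to ours. Bahadur (1958) showed that maximum likelihood can fail on a countable sample space, and Seo and Lindsay (2013b) studied its consistency there. Altissimo and Mele (2009) obtained efficiency for a related doubly smoothed criterion under smoothness conditions. Zhang et al. (2020) studied the DS-MLE under the name spread maximum likelihood. Other general substitutes for maximum likelihood include Le Cam's one-step estimator (van der Vaart (1998, Sec. 5.7)) and the estimators of Beran (1977) and Baraud, Birgé, and Sart (2017). The existence of efficient estimators in regular models is classical. Our point is that one smoothed likelihood, chosen without reference to the model, gives both efficiency and unrestricted consistency.

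The divergence between the smoothed data and the smoothed truth is the subject of channel resolvability (Han and Verdú (1993)). The upper bound on its expectation that motivates our criterion is in Hou and Kramer (2013, eq. (9)). For a fixed normal kernel and sub-Gaussian data, rates were found by Goldfeld et al. (2020) and Block et al. (2022). We need almost sure statements and converses, without moment conditions and with changing kernels. Our bandwidth threshold parallels the $L_1$ theorem of Devroye (1983) for kernel density estimators.

Section 2 gives three motivating examples, and Section 3 describes the method. Consistency is treated in Sections 4 and 5, and efficiency in Section 6. Section 7 constructs the kernel and treats data-dependent bandwidths. Section 8 has some discussion, and the proofs are in the Appendix.

## 2. Examples

We write $M_\tau$ for the true distribution and $\hat F_n$ for the empirical distribution. The first two examples show how the DS-MLE can fail.

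**Example 1** (Small bandwidths)**.** Take a point $z$ with $M_\tau\{z\}=0$ and $0<\epsilon<1$, and consider the model

$$\mathcal M_\epsilon=\{M_\tau\}\cup\{M: M\{z\}\ge\epsilon\}.\tag{2.1}$$

Here $M_\tau$ is an isolated point in the weak topology, so it is easy to recognize from data. However, $(1-\epsilon)\hat F_n+\epsilon\delta_z$ belongs to the model, and after smoothing its divergence from the data is at most $-\log(1-\epsilon)$. The truth is rejected whenever its own divergence is larger. For uniform data on $[0,1]$ and a normal kernel, it follows from Section 4 that this causes inconsistency for some $\epsilon$ unless $nh_n\to\infty$.

**Example 2** (Heavy tails)**.** Let $M_\tau$ have density $1/(x\log^2x)$ on $[e,\infty)$. The largest observations are now so unlikely that they dominate the divergence. We will see that, with a normal kernel, no bounded sequence of bandwidths gives consistency in all the models (2.1), even in probability.

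The last example shows that some smoothing is needed even in a regular model.

**Example 3** (A regular model with unbounded likelihood)**.** Consider the location family on $\mathbb R^3$ generated by $m(x)\propto|x|^{-1/2}\exp(-|x|^2)$. The gradient of $\sqrt m$ is square integrable, so the Fisher information is finite. The likelihood is infinite exactly when the location equals an observation. A ball of small radius $r$ about the true location has probability of order $r^{5/2}$, so the nearest observation is at a distance of order $n^{-2/5}$. No choice of global maximizer is therefore $\sqrt n$-consistent.

## 3. Description of the Doubly Smoothed Likelihood Method

Let $X,X_1,X_2,\ldots$ be IID from $M_\tau$ on $\mathbb R^d$. A *kernel* is a measurable function $K_n(x,t)$ on $\mathbb R^d\times\mathbb R^d$ that is a probability density in $t$ for each $x$. The smoothed data and the smoothed version of a distribution $M$ are

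$$\hat f_n^*(t)=\frac1n\sum_{i=1}^nK_n(X_i,t),\qquad m_n^*(t;M)=\int K_n(x,t)\,dM(x).$$

The method minimizes

$$D_n(M)=\int\hat f_n^*(t)\log\frac{\hat f_n^*(t)}{m_n^*(t;M)}\,dt$$

over a model $\mathcal M$ containing $M_\tau$. Since a minimum need not exist, we call an estimator $\hat M_n\in\mathcal M$ a DS-MLE if

$$D_n(\hat M_n)\le D_n(M_\tau)+\delta_n\tag{3.1}$$

for some constants $\delta_n\to0$. This includes exact and approximate minimizers. Estimators are taken to be measurable.

We say that the method is *universally consistent at* $M_\tau$ if, in every model containing $M_\tau$, every DS-MLE converges weakly to $M_\tau$. This can hold almost surely or in probability.

Seo and Lindsay (2013a) use one kernel $K_n=K$ and the following assumptions.

(A1) $K$ is bounded and, for each $t$, $K(\cdot,t)$ is continuous and vanishes at infinity.

(A2) Distinct distributions have distinct smoothed distributions.

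(A3) $\int m^*(t;M_\tau)|\log m^*(t;M_\tau)|\,dt<\infty$.

Our main theorem assumes only a sequential form of (A2).

(B1) Asymptotic identifiability: for any distributions $M_n$, if $\|m_n^*(\cdot;M_n)-m_n^*(\cdot;M_\tau)\|_1\to0$, then $M_n\to M_\tau$ weakly.

The usual kernels are of the following type.

(C) Convolution kernels: $K_n(x,t)=h_n^{-d}K\{(t-x)/h_n\}$, where $K$ is a bounded density with $\int K(u)\log(1+|u|)\,du<\infty$, and the $h_n>0$ are bounded. Either $h_n\to0$, or convolution with $K$ is one-to-one on probability measures.

**Lemma 1.** *Assumption* (B1) *holds at every $M_\tau$ for a fixed kernel satisfying* (A1) *and* (A2)*. It also holds at every $M_\tau$ under* (C)*.*

Throughout, $T$ has conditional density $K_n(X,\cdot)$ given $X$. We write $\bar g=n^{-1}\sum_{i=1}^ng(X_i)$ for the sample mean of a function $g$.

## 4. Consistency of $\hat M_n$

### 4.1. General kernels

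The contribution of an observation at $x$ to $\hat f_n^*(t)$, relative to the smoothed truth, is

$$s_n(x,t)=\frac{K_n(x,t)}{n\,m_n^*(t;M_\tau)}.$$

We summarize it by

$$\xi_n(x)=\int K_n(x,t)\log\{1+s_n(x,t)\}\,dt,\qquad a_n=E\min\{1,s_n(X,T)\}.$$

The key step is to separate $D_n(M_\tau)$ into a sum of independent terms and a remainder that is concentrated whatever the kernel and the distribution.

**Lemma 2.** *For every kernel and every $M_\tau$, one can write $D_n(M_\tau)=\bar\eta_n+Y_n$ almost surely. Here $\eta_n$ is a nonrandom function with $\xi_n/2\le\eta_n\le\xi_n$, and $Y_n$ is a bounded random variable with $EY_n\le a_n$ and*

$$P(|Y_n-EY_n|>y)\le2\exp\Big[-\frac{ny^2}{2\{1+\log(1+n)\}^2}\Big],\qquad y>0.\tag{4.1}$$

Antos and Kontoyiannis (2001) used bounded differences of order $(\log n)/n$ for the plug-in entropy of discrete data. The divergence $D_n(M_\tau)$ can have unbounded differences. Lemma 2 identifies what must be subtracted to make their device available.

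**Theorem 1.** *Assume* (B1)*. The following statements are equivalent when all are understood almost surely. They are also equivalent when all are understood in probability.*

(a) *The DS-MLE is universally consistent at $M_\tau$.*

(b) $D_n(M_\tau)\to0$.

(c) $n^{-1}\sum_{i=1}^n\xi_n(X_i)\to0$.

*In probability,* (c) *is equivalent to $E\min\{n,\xi_n(X)\}\to0$.*

*If the statements hold, then $\|m_n^*(\cdot;\hat M_n)-m_n^*(\cdot;M_\tau)\|_1\to0$ in the same sense. If they fail, there is a weakly closed model of the form* (2.1) *in which no sequence of exact minimizers is consistent in that sense. Exact minimizers exist in this model when each $K_n$ satisfies* (A1)*.*

Thus the failure is not an artifact of the tolerance in (3.1). Assumption (B1) is used only to pass from (b) to (a).

For a fixed kernel, the criterion concerns the mutual information $I=E\log\{K(X,T)/m^*(T;M_\tau)\}$.

**Corollary 1.** *For a fixed kernel satisfying* (A1) *and* (A2)*, the DS-MLE is almost surely universally consistent at $M_\tau$ if and only if $I<\infty$.*

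Since $K$ is bounded, (A3) implies $I<\infty$. Corollary 1 therefore contains Theorem 1 of Seo and Lindsay (2013a).

### 4.2. Convolution kernels

Let $q_h(x)$ be the $M_\tau$-probability of the closed ball with center $x$ and radius $h$. Set

$$\lambda_n(x)=\log\Big\{1+\frac1{nq_{h_n}(x)}\Big\},\qquad H=E\log\frac1{q_1(X)}.$$

Here $nq_{h_n}(x)$ is the expected number of observations within one bandwidth of $x$, and $H$ is an entropy of $M_\tau$ at unit scale.

**Theorem 2.** *Assume* (C)*. The DS-MLE is almost surely universally consistent at $M_\tau$ if and only if*

$$\frac1n\sum_{i=1}^n\lambda_n(X_i)\to0\quad\text{almost surely}.\tag{4.2}$$

*It is universally consistent at $M_\tau$ in probability if and only if $E\min\{n,\lambda_n(X)\}\to0$.*

The shape of the kernel has dropped out, and nothing is assumed about $M_\tau$. The next result makes (4.2) more explicit.

**Corollary 2.** *Assume* (C)*.*

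(i) *At any fixed bandwidth,* (A3) *is equivalent to $H<\infty$. For every bounded bandwidth sequence, $H<\infty$ is necessary for* (4.2)*.*

(ii) *If $\liminf nh_n^d>0$, then* (4.2) *holds if and only if $H<\infty$ and $nq_{h_n}(X)\to\infty$ in probability.*

(iii) *For every $M_\tau$, the conditions $H<\infty$ and $nh_n^d\to\infty$ imply* (4.2)*. They are also necessary if $M_\tau$ has a nonzero absolutely continuous part. If $M_\tau$ is singular, then $H<\infty$ and $\liminf nh_n^d>0$ suffice.*

(iv) *Suppose that, for all $h\le\sup h_n$, the support of $M_\tau$ can be covered by $Ch^{-k}$ sets of diameter at most $h$. Then $nh_n^k\to\infty$ implies* (4.2)*. It is also necessary if $q_h\le Ch^k$ for these $h$.*

Under the hypotheses of Seo and Lindsay, the bandwidth of a kernel of type (C) may therefore shrink at any rate with $nh_n^d\to\infty$. When $M_\tau$ has a density, it may shrink no faster. In that case, if $h_n\to0$, the fitted density $m_n^*(\cdot;\hat M_n)$ converges almost surely in $L_1$ to the true density.

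In Example 1 we have $nq_{h_n}\le2nh_n$, which gives the failure described there. In Example 2 we have $q_{h_n}(x)\le C/x$ and $P(\log X>y)=1/y$ for $y\ge1$. Hence, for large $n$,

$$E\min\{n,\lambda_n(X)\}\ge\int_0^n\frac{dy}{y+\log(Cn)}\to\infty.$$

## 5. Consistency of Index $\theta$

Suppose that $\mathcal M=\{M_\theta\}$, where $\theta$ ranges over a metric space and $M_\tau=M_{\theta_\tau}$. Following Seo and Lindsay (2013a), we pass from distributions to indices with one assumption.

(M1) Continuous identifiability: if $M_{\theta_n}\to M_{\theta_\tau}$ weakly, then $\theta_n\to\theta_\tau$.

**Corollary 3.** *Under* (B1)*,* (M1)*, and condition* (c) *of Theorem* 1*, the index $\hat\theta_n$ of any DS-MLE converges to $\theta_\tau$, in the sense in which* (c) *holds.*

This is immediate from Theorem 1. The index may be infinite-dimensional.

## 6. Parametric Efficiency of DS-MLE

Now let $\theta\in\Theta\subset\mathbb R^k$, with $\theta_\tau$ an interior point.

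(M2) Hellinger regularity: near $\theta_\tau$, the $M_\theta$ have densities $m_\theta$ with respect to a $\sigma$-finite measure $\mu$, and $\|\sqrt{m_\theta}-\sqrt{m_{\theta'}}\|_{L_2(\mu)}\le L|\theta-\theta'|$. There is a score $u$, with $J=E\{u(X)u(X)'\}$ finite and nonsingular, such that

$$\big\|\sqrt{m_{\theta_\tau+v}}-\sqrt{m_{\theta_\tau}}-\tfrac12v'u\sqrt{m_{\theta_\tau}}\big\|_{L_2(\mu)}=o(|v|).$$

This holds in every regular parametric model in the sense of Bickel et al. (1993), and it implies $Eu(X)=0$. It requires no pointwise derivatives, envelopes, or common support. We need two further properties of the kernels.

(B2) Bounded ratios: there are $\kappa_n=o(n)$ and a Borel set $\mathcal X$ carrying every member of the model such that $K_n(x,t)\le\kappa_nK_n(x',t)$ for all $x,x'\in\mathcal X$ and all $t$.

(B3) Vanishing smoothing: $E[\{E(g(X)\mid T)-g(X)\}^2]\to0$ for every $g\in L_2(M_\tau)$.

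Under (B2), $\xi_n\le\kappa_n/n$ on $\mathcal X$, so condition (c) of Theorem 1 is automatic.

**Theorem 3.** *Assume* (B1)−(B3) *and* (M1)−(M2)*. Let $D_n(M_{\hat\theta_n})\le\inf_\theta D_n(M_\theta)+\delta_n$, where $n\delta_n\to0$. Then $\hat\theta_n\to\theta_\tau$ almost surely, and*

$$\sqrt n(\hat\theta_n-\theta_\tau)=J^{-1}\frac1{\sqrt n}\sum_{i=1}^nu(X_i)+o_P(1).\tag{6.1}$$

*In particular, $\hat\theta_n$ is asymptotically efficient, with limit law $N(0,J^{-1})$.*

No undersmoothing is required, since (B3) may hold arbitrarily slowly. The reason is that smoothing both the data and the model introduces no bias.

With $\kappa_n$ constant, (B2) is the constraint of local differential privacy. Steinberger (2023) develops likelihood theory for data randomized under that constraint. Here $\kappa_n$ may grow almost as fast as $n$, no noise is added, and $J$ is the information in the original data.

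## 7. Choice of Kernel and Tuning Parameter

One might hope to handle Example 2 by choosing a better kernel of type (A1), or by letting the bandwidth grow. Neither can work for all distributions.

**Proposition 1.** *Suppose that each $K_n$ satisfies* (A1)*, or that each is a convolution kernel with an arbitrary bandwidth. Then there is an $M_\tau$ at which the DS-MLE is not universally consistent, even in probability.*

We therefore leave this class. Let $\psi:\mathbb R^d\to(0,1)^d$ apply the logistic function to each coordinate. Let $K$ be a bounded density that vanishes outside $[-1,1]^d$. For $h_n,\epsilon_n\in(0,1)$, define

$$K_n(x,t)=\frac{1-\epsilon_n}{h_n^d}K\Big(\frac{t-\psi(x)}{h_n}\Big)+\frac{\epsilon_n}{3^d}\,\mathbb I\big(t\in[-1,2]^d\big).\tag{7.1}$$

Transforming the data before smoothing, and mixing with a fixed noise distribution, both appear in Zhang et al. (2020) for other purposes. Here the transformation removes the tails, and the uniform component keeps the smoothed density from being too small.

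**Theorem 4.** *Use the kernel* (7.1) *with $h_n\to0$, $\epsilon_n\to0$, and $n\epsilon_nh_n^d\to\infty$. Then* (B1)−(B3) *hold for every $M_\tau$, and consequently the following are true.*

(i) *For every distribution $M_\tau$ on $\mathbb R^d$ and every model containing it, every DS-MLE converges weakly to $M_\tau$ almost surely.*

(ii) *In every parametric model satisfying* (M1) *and* (M2)*, any minimizer of $D_n$ to within $o(1/n)$ satisfies* (6.1)*.*

*Conversely, if $h_n\to0$ and $\epsilon_n\to0$ but $nh_n^d\not\to\infty$, then* (i) *fails, even in probability.*

Any $h_n\to0$ with $nh_n^d\to\infty$ can be used, by taking $\epsilon_n=(nh_n^d)^{-1/2}$ for large $n$. This one choice is consistent in Examples 1 and 2 and efficient in Example 3.

In practice the bandwidth is often selected from the data. For convolution kernels, the selection rule needs no analysis of its own if its values are suitably restricted.

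**Corollary 4.** *Assume* (C) *and* (4.2)*, with convolution by $K$ one-to-one. Let $\hat h_n\in[h_n,h_{\max}]$ depend on the data in any way, where $h_{\max}$ is a constant. Suppose either that $K$ is normal, or that $\hat h_n$ takes values in a nonrandom set whose size grows at most polynomially in $n$. Then the DS-MLE with bandwidth $\hat h_n$ is almost surely universally consistent at $M_\tau$.*

## 8. Discussion

Our necessary conditions concern consistency in all models at once. A particular model, such as the normal family, may tolerate much smaller bandwidths. When nothing is known about the model, Theorems 1 and 2 say exactly how much smoothing is needed.

The efficiency results are pointwise in $\theta_\tau$ and are restricted to finite-dimensional models. We have not treated semiparametric efficiency, misspecified models, or computation. The kernel (7.1) also gives up translation equivariance, which Proposition 1 shows cannot be kept by using a convolution kernel.

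## Appendix: Proofs

Write $p=m_n^*(\cdot;M_\tau)$ and $f=\hat f_n^*$. For $M_\tau$-almost every $x$, $K_n(x,\cdot)$ vanishes almost everywhere on $\{p=0\}$. Integrals involving $1/p$ are therefore taken over $\{0<p<\infty\}$. Constants $c,C>0$ may change from line to line.

We use three standard inequalities for independent random variables.

- If changing any one of $n$ arguments changes $Y$ by at most $b$, then $P(|Y-EY|>y)\le2\exp\{-2y^2/(nb^2)\}$ (McDiarmid (1989)).
- For centered $Z_i$, $E|\sum Z_i|\ge cE(\sum Z_i^2)^{1/2}$, with $c$ absolute. This is the Marcinkiewicz-Zygmund inequality (Chow and Teicher (1997, Sec. 10.3)).
- For centered $Z_i$ and $r\ge2$, $E|\sum Z_i|^r\le C_r\{(\sum EZ_i^2)^{r/2}+\sum E|Z_i|^r\}$ (Rosenthal (1970)).

The last inequality has the following consequence.

(F) If every moment of $g_n(X)$ is bounded in $n$, then $P(|\bar g_n-Eg_n(X)|>y)=O(n^{-j})$ for all $y,j>0$. The constants depend only on $y$, $j$, and the moment bounds. In particular, $\bar g_n-Eg_n(X)\to0$ almost surely.

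### A.1. Proof of Lemma 1

For a fixed kernel, take a subsequence along which $M_n$ converges vaguely to a subprobability measure $M_0$. By (A1), $m^*(t;M_n)\to m^*(t;M_0)$ for every $t$. Comparison with the $L_1$ limit gives $m^*(\cdot;M_0)=p$ almost everywhere. Thus $M_0$ has mass one, and $M_0=M_\tau$ by (A2).

Under (C), take a subsequence along which $h_n\to h_0\ge0$. Let $X_n'\sim M_n$, and let $Z\sim K$ be independent of $X_n'$ and $X$. The assumed $L_1$ convergence shows that $X_n'+h_nZ$ converges in law to $X+h_0Z$. Hence $\{M_n\}$ is tight along the subsequence. Any limit point has the same convolution with the law of $h_0Z$ as $M_\tau$ does. It equals $M_\tau$, trivially if $h_0=0$, and by injectivity and rescaling otherwise.

### A.2. Proof of Lemma 2

As functions of $t$, put

$$w_i=K_n(X_i,t)/n,\qquad s_i=w_i/p,\qquad W_i=f-w_i.$$

Let $\phi(y)=y\log y-y+1$ and $\beta(s)=(1+s)\log(1+s)-s$. Both are nonnegative. Define

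$$G=p\,\phi(f/p)-\sum_ip\,\beta(s_i),\qquad Y_n=\int G\,dt,\qquad \eta_n(x)=n\int p\,\beta\{s_n(x,t)\}\,dt.$$

Since $\beta(s)=\int_0^s\log(1+y)\,dy$ has an increasing concave integrand,

$$\tfrac12s\log(1+s)\le\beta(s)\le s\log(1+s).$$

This gives $\xi_n/2\le\eta_n\le\xi_n$.

*Concentration.* Regard $G$ as a function of $w_1,\ldots,w_n$. Then $\partial G/\partial w_i=\log\{(W_i+w_i)/(p+w_i)\}$. If $G_i$ is the value obtained by setting $w_i=0$, it follows that

$$-\int_0^{w_i}\log(1+p/y)\,dy\le G-G_i\le\int_0^{w_i}\log(1+W_i/y)\,dy.$$

For $a\ge0$,

$$\int_0^w\log(1+a/y)\,dy=w\log(1+a/w)+a\log(1+w/a)\le w\log(1+a/w)+w.$$

Now $nw_i$ is a probability density in $t$. If $a(t)\ge0$ and $\int a\,dt\le1$, Jensen's inequality therefore gives

$$\int w_i\log(1+a/w_i)\,dt\le n^{-1}\log(1+n).\tag{A.1}$$

Apply this with $a=p$ and $a=W_i$. The positive and negative parts of $G-G_i$ each have integral at most $b_n=\{1+\log(1+n)\}/n$.

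The same argument applies if some other $w_j$ have already been set to zero, and $G=p$ when all of them are zero. Hence $\int|G|\,dt\le1+2nb_n$. So $Y_n$ is bounded, and the identity $D_n(M_\tau)=\int p\,\phi(f/p)\,dt=\bar\eta_n+Y_n$ holds in $[0,\infty]$.

Since $G_i$ does not involve $X_i$, changing $X_i$ changes $Y_n$ by at most $2b_n$. McDiarmid's inequality gives (4.1).

*The mean.* Rearranging $G$ and using $\int(p-f)\,dt=0$, we have

$$Y_n=\sum_i\int w_i\Big\{\log\frac{W_i+w_i}{p+w_i}+1-\frac{\log(1+s_i)}{s_i}\Big\}dt.$$

Each term is absolutely integrable, with a nonrandom bound, by (A.1). Given $X_i$, the mean of $W_i(t)$ is at most $p(t)$. By Jensen's inequality, the first logarithm therefore has nonpositive conditional mean. Finally, $0\le1-s^{-1}\log(1+s)\le\min(1,s)$, so $EY_n\le a_n$.

### A.3. Proof of Theorem 1

Write $D_n=D_n(M_\tau)$ and $\alpha_n(x)=\int K_n(x,t)\min\{1,s_n(x,t)\}\,dt$. Then $0\le\alpha_n\le1$ and $E\alpha_n(X)=a_n$. By (F) and (4.1),

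$$\bar\alpha_n-a_n\to0\quad\text{and}\quad Y_n-EY_n\to0\quad\text{almost surely}.\tag{A.2}$$

The arguments below apply to either mode of convergence.

*(c) implies (b).* Since $\alpha_n\le\xi_n/\log2$, (c) and (A.2) give $a_n\to0$. By Lemma 2,

$$0\le D_n\le\bar\xi_n+a_n+(Y_n-EY_n)\to0.\tag{A.3}$$

*(b) implies (c).* We first show that $a_n\to0$. Fix $t$ and note that $Ew_i=p/n$. The Marcinkiewicz-Zygmund and triangle inequalities give

$$E|f-p|\ge c\Big\{E\Big(\sum w_i^2\Big)^{1/2}-\frac p{\sqrt n}\Big\}.$$

Since $(\sum w_i^2)^{1/2}\le f$, Jensen's inequality conditional on $X_i$ gives

$$E\Big(\sum w_i^2\Big)^{1/2}\ge\sum_iE\frac{w_i^2}{w_i+W_i}\ge\sum_iE\frac{w_i^2}{w_i+p}.$$

The integral of the last expression over $t$ is $E[s_n(X,T)/\{1+s_n(X,T)\}]\ge a_n/2$. Thus

$$E\|f-p\|_1\ge c(a_n/2-n^{-1/2}).$$

The left side tends to zero by (b), Pinsker's inequality, and bounded convergence. Hence $a_n\to0$, and $\bar\alpha_n\to0$ almost surely.

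For $s\le3$ we have $\log(1+s)\le2\min(1,s)$. If $s_i>3$, then $f/p\ge s_i>3$. Also, $y\log(1+y)\le C\phi(y)$ for $y\ge3$. Therefore

$$\bar\xi_n=\int\sum_iw_i\log(1+s_i)\,dt\le2\bar\alpha_n+\int_{f>3p}f\log(1+f/p)\,dt\le2\bar\alpha_n+CD_n\to0.$$

*(b) implies (a).* Two applications of Pinsker's inequality and (3.1) give

$$\|m_n^*(\cdot;\hat M_n)-p\|_1\le\sqrt{2(D_n+\delta_n)}+\sqrt{2D_n}\to0.$$

For almost sure convergence, apply (B1) to each sample path. Assumption (B1) also holds along subsequences, as one sees by filling the remaining positions with $M_\tau$. Convergence in probability therefore follows by passing to almost surely convergent subsequences.

*(a) implies (b).* Suppose that (b) fails. In the almost sure case there is a $c>0$ such that, with positive probability, $D_n>c$ infinitely often. In the other case there is a $c>0$ with $\limsup P(D_n>c)>0$.

Take (2.1) with $\epsilon=1-e^{-c}$. The set $\{M:M\{z\}\ge\epsilon\}$ is weakly closed and excludes $M_\tau$, so it is at a positive Prokhorov distance from $M_\tau$. It contains $\tilde M_n=(1-\epsilon)\hat F_n+\epsilon\delta_z$. Since $m_n^*(\cdot;\tilde M_n)\ge(1-\epsilon)f$, we have $D_n(\tilde M_n)\le c$.

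On the event $D_n>c$, every exact minimizer therefore lies in this set. So does the estimator that selects the better of $M_\tau$ and $\tilde M_n$, and this estimator satisfies (3.1). None of these is consistent.

*Existence under (A1).* Fix the sample and take a minimizing sequence $M_j$ in $\{M:M\{z\}\ge\epsilon\}$. We may assume that it converges vaguely to $M_0$, where $M_0\{z\}\ge\epsilon$. The smoothed densities $m_j^*$ then converge pointwise to $m_0^*$.

Since $(\log^+y)^2\le y$, the functions $\log^+(m_j^*/f)$ are bounded in $L_2(f\,dt)$, so their integrals against $f$ converge. Fatou's lemma applies to $\log^+(f/m_j^*)$. Hence $D_n(M_0)\le\liminf D_n(M_j)$. Adding any missing mass at $z$ cannot increase $D_n$, so a minimum over this set is attained. Comparing it with $M_\tau$ gives a minimizer over $\mathcal M_\epsilon$.

*The criterion in probability.* For any $g_n\ge0$, $\bar g_n\to0$ in probability if and only if

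$$Ee^{-\bar g_n}=\{1-E(1-e^{-g_n(X)/n})\}^n\to1.$$

This holds if and only if $nE(1-e^{-g_n(X)/n})\to0$. As $1-e^{-y}$ lies between $\min(1,y)/2$ and $\min(1,y)$,

$$\bar g_n\to0\text{ in probability}\iff E\min\{n,g_n(X)\}\to0.\tag{A.4}$$

### A.4. Proof of Corollary 1

Let $r=K(X,T)/p(T)$. Since $E\log(1+1/r)\le E(1/r)\le1$, the quantities $I$ and $E\xi_1(X)=E\log(1+r)$ are finite together.

If they are finite, then $E\xi_j(X)\downarrow0$ by dominated convergence. Since $\xi_n\le\xi_j$ for $n\ge j$, the strong law gives $\limsup\bar\xi_n\le E\xi_j(X)$ almost surely for every $j$. So (c) holds.

If they are infinite, the second Borel-Cantelli lemma gives $\limsup\xi_1(X_n)/n=\infty$ almost surely. Since $\xi_n\ge\xi_1-\log n$, (c) fails.

### A.5. Proof of Theorem 2

We begin with a covering argument of the kind used by Devroye and Wagner (1980). If a Borel set $A$ has diameter at most $h$, then $q_h\ge M_\tau(A)$ on $A$. Hence

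$$\int_A\frac{dM_\tau(x)}{q_h(x)}\le1.\tag{A.5}$$

Put $K_0(u)=(1+|u|)^{-d-1}$. Summing (A.5) over a partition into congruent cubes of diameter $h$ gives

$$\sup_t\int\frac{K_0\{(t-x)/h\}}{q_h(x)}\,dM_\tau(x)\le C,\qquad E\frac{q_R(X)}{q_h(X)}\le C\Big(1+\frac Rh\Big)^d.\tag{A.6}$$

For the second bound, use Fubini's theorem and count the cubes meeting a ball of radius $R$. The constants depend only on $d$.

Write $h=h_n$ and $T=X+hZ$, where $Z\sim K$ is independent of $X$. Define

$$V=\log\frac{K(Z)\,q_h(X)}{h^dp(T)},\qquad\text{so that}\qquad s_n(X,T)=\frac{e^V}{nq_h(X)}.$$

We bound $V$ uniformly in $h$. Let $p_0(t)=h^{-d}\int K_0\{(t-y)/h\}\,dM_\tau(y)$ and $U_1=p_0(T)/p(T)$. Then $EU_1\le\int K_0$. Restricting the integral defining $p_0(T)$ to $|y-X|\le h$ gives $h^dp_0(T)\ge q_h(X)(2+|Z|)^{-d-1}$. Thus

$$e^V\le\|K\|_\infty(2+|Z|)^{d+1}U_1.$$

For the other direction, let $U_2=K_0(Z)e^{-V}$. By (A.6),

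$$EU_2\le\int p(t)\int\frac{K_0\{(t-x)/h\}}{q_h(x)}\,dM_\tau(x)\,dt\le C.$$

With $U=U_1+U_2$ and $R_0=\log^+\|K\|_\infty+(d+1)\log(2+|Z|)$, we obtain

$$|V|\le R_0+\log(1+U),\qquad ER_0<\infty,\qquad EU\le C.\tag{A.7}$$

For $A>0$, put

$$\rho_h(x)=E(R_0-A)_++E\big[\{\log(1+U)-A\}_+\mid X=x\big].$$

By (A.7), every moment of $\rho_h(X)$ is bounded uniformly in $h$, and

$$E\rho_h(X)\le\omega(A):=E(R_0-A)_++Ce^{-A}.$$

Note that $\omega(A)\to0$ as $A\to\infty$.

For real $v$ and $y\ge0$, we have $\log(1+e^vy)\le e^{2A}\log(1+y)+(v-2A)_+$. Apply this with $v=V$ and $y=1/\{nq_h(X)\}$, and again with $v=-V$ and $y=s_n(X,T)$. Taking conditional expectations given $X$, which is independent of $R_0$, gives

$$\xi_n\le e^{2A}\lambda_n+\rho_{h_n},\qquad\lambda_n\le e^{2A}\xi_n+\rho_{h_n}.\tag{A.8}$$

By (F), $\limsup\bar\rho_{h_n}\le\omega(A)$ almost surely. Letting $A\to\infty$ shows that $\bar\xi_n\to0$ if and only if $\bar\lambda_n\to0$, in either mode. Lemma 1, Theorem 1, and (A.4) complete the proof.

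### A.6. Proof of Corollary 2

(i) By (A.6) and Jensen's inequality, the finiteness of $E\log\{1/q_h(X)\}$ does not depend on $h$. Next, $E|\log K(Z)|<\infty$, because $K$ is bounded and

$$\log^+\{1/K(Z)\}\le K_0(Z)/K(Z)+(d+1)\log(1+|Z|).$$

We also have $E|V|<\infty$ by (A.7). The equivalence of (A3) and $H<\infty$ now follows from

$$-\log p(T)=V-\log q_h(X)-\log K(Z)+d\log h.$$

If $H=\infty$, let $h_{\max}=\sup h_n$. Then $\lambda_n(X_n)\ge-\log q_{h_{\max}}(X_n)-\log n$. The first term on the right has infinite mean, so the second Borel-Cantelli lemma gives $\limsup\bar\lambda_n=\infty$ almost surely.

(ii) By (A.4), (4.2) always implies $nq_{h_n}(X)\to\infty$ in probability. Together with (i), this proves necessity.

For sufficiency, let $\zeta_n=q_1/(nq_{h_n})$. By (A.6), $E\zeta_n(X)\le C/(nh_n^d)$, which is bounded. Also, $\zeta_n(X)\to0$ in probability. For $A>0$,

$$\lambda_n\le\log(1+e^A\zeta_n)+\{\log(1/q_1)-A\}_+.$$

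The first term has bounded moments of all orders and tends to zero in probability. Its mean therefore tends to zero, and so does its sample mean, almost surely, by (F). The sample mean of the second term converges almost surely to its expectation. This expectation tends to zero as $A\to\infty$, because $H<\infty$.

(iii) If $nh_n^d\to\infty$, then $E\zeta_n(X)\to0$. Hence $1/\{nq_{h_n}(X)\}=\zeta_n(X)/q_1(X)\to0$ in probability, and (ii) applies.

As $h\to0$, $q_h(x)/h^d$ has a finite limit for Lebesgue-almost every $x$. If $M_\tau$ is singular, the limit is infinite for $M_\tau$-almost every $x$ (Rudin (1987, Thms. 7.14 and 7.15)).

Suppose that $M_\tau$ has a nonzero absolutely continuous part and that $nh_n^d$ is bounded along a subsequence. Then $nq_{h_n}(X)$ stays bounded along it with positive probability, so (4.2) fails. Suppose instead that $M_\tau$ is singular and $nh_n^d\ge c$. Then $nq_{h_n}(X)\ge nq_{(c/n)^{1/d}}(X)\to\infty$ almost surely, and (ii) applies.

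(iv) By (A.5), $E(e^{\lambda_n(X)}-1)\le C/(nh_n^k)\to0$. Thus $\lambda_n(X)$ has bounded moments and vanishing mean, and (F) gives (4.2). Necessity follows from $nq_{h_n}\le Cnh_n^k$.

### A.7. Proof of Theorem 3

By (B2), $K_n(x,t)\le\kappa_np(t)$ on $\mathcal X$, and every $D_n(M_\theta)$ is almost surely finite. Consistency follows from Corollary 3. We take $n$ large enough that $\kappa_n\le n$, and write $\|\cdot\|$ for the norm of $L_2(p\,dt)$.

*Step 1: A maximal inequality.* For $g\in L_2(p\,dt)$, put

$$\mathbb G_n(g)=\sqrt n\int g\,(f-p)\,dt,\qquad K_ng(x)=\int K_n(x,t)g(t)\,dt.$$

Then $\mathbb G_n(g)$ is the centered and normalized sum of the $K_ng(X_i)$. By Jensen's inequality, $E\{K_ng(X)\}^2\le\|g\|^2$, and $|K_ng|\le\sqrt{\kappa_n}\|g\|$ on $\mathcal X$. Rosenthal's inequality and $\kappa_n\le n$ then give

$$E|\mathbb G_n(g)|^{2k}\le C\|g\|^{2k}.$$

Suppose that $g_v$, for $v\in\mathbb R^k$ with $|v|\le R$, satisfies $\|g_v-g_{v'}\|\le B|v-v'|$. Then $v\mapsto\mathbb G_n(g_v)$ is continuous, and we can chain along nets of mesh $R2^{-j}$. At level $j$ there are at most $C2^{jk}$ pairs of neighboring points. Their largest increment has mean at most $C(2^{jk})^{1/(2k)}BR2^{-j}=CBR2^{-j/2}$. Summing over the levels with mesh at most $2\delta$ gives

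$$E\sup_{|v-v'|\le\delta}|\mathbb G_n(g_v-g_{v'})|\le CB\sqrt{R\delta},\qquad0<\delta\le R.\tag{A.9}$$

*Step 2: The smoothed model.* Let $m$ and $\tilde m$ be $\mu$-densities of distributions on $\mathcal X$, with smoothed versions $m^*$ and $\tilde m^*$. Minkowski's inequality gives

$$\big\{\sqrt{m^*(t)}-\sqrt{\tilde m^*(t)}\big\}^2\le\int K_n(x,t)\big(\sqrt m-\sqrt{\tilde m}\big)^2d\mu(x).\tag{A.10}$$

Put $g_\theta=\{m_n^*(\cdot;M_\theta)/p\}^{1/2}-1$. Integrating (A.10) over $t$ gives the first of the following bounds, and $K_n\le\kappa_np$ gives the second. Near $\theta_\tau$,

$$\|g_\theta-g_{\theta'}\|\le L|\theta-\theta'|,\qquad\sup_t|g_\theta(t)|\le L\sqrt{\kappa_n}\,|\theta-\theta_\tau|.\tag{A.11}$$

Let $u_n(t)=E\{u(X)\mid T=t\}$. We claim that

$$\sup_n\big\|g_{\theta_\tau+v}-\tfrac12v'u_n\big\|=o(|v|).\tag{A.12}$$

For a single kernel, this is the known preservation of differentiability under loss of information (Le Cam and Yang (1988)). We need uniformity in $n$.

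Given $\epsilon>0$, choose a bounded vector function $b$ with $Eb(X)=0$ and $E|b(X)-u(X)|^2\le\epsilon^2$. For small $v$, $(1+v'b)m_{\theta_\tau}$ is a density. Its square root is within $\epsilon|v|/2+o(|v|)$ of $\sqrt{m_{\theta_\tau+v}}$ in $L_2(\mu)$. Its smoothed version is $(1+v'b_n)p$, where $b_n(t)=E\{b(X)\mid T=t\}$. By (A.10), uniformly in $n$,

$$\big\|g_{\theta_\tau+v}+1-\sqrt{1+v'b_n}\big\|\le\epsilon|v|/2+o(|v|).$$

The $b_n$ are uniformly bounded, and $\|v'(b_n-u_n)\|\le\epsilon|v|$. Expanding the square root bounds the left side of (A.12) by $\epsilon|v|+o(|v|)$. Since $\epsilon$ is arbitrary, the claim follows.

By (B3), $\int u_nu_n'p\,dt\to J$. Hence there are $c,r_0>0$ such that, for all large $n$,

$$\|g_\theta\|\ge c|\theta-\theta_\tau|\qquad\text{whenever }|\theta-\theta_\tau|\le r_0.\tag{A.13}$$

*Step 3: The rate.* Put

$$\Lambda_n(\theta)=n\{D_n(M_\tau)-D_n(M_\theta)\}=2n\int\log(1+g_\theta)f\,dt.$$

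Since $\int(1+g_\theta)^2p\,dt=1$, we have $2\int g_\theta p\,dt=-\|g_\theta\|^2$. The inequality $\log(1+g)\le g$ then gives

$$\Lambda_n(\theta)\le2\sqrt n\,\mathbb G_n(g_\theta)-n\|g_\theta\|^2.$$

Consider the shell $2^j<\sqrt n|\theta-\theta_\tau|\le2^{j+1}$, intersected with $|\theta-\theta_\tau|\le r_0$. By (A.9) and (A.11), the supremum of $2\sqrt n|\mathbb G_n(g_\theta)|$ over it has mean at most $C2^j$. By (A.13), $n\|g_\theta\|^2\ge c^24^j$ there. For large $j$, Markov's inequality shows that $\Lambda_n\ge-1$ somewhere on the shell with probability at most $C2^{-j}$.

We have $\Lambda_n(\hat\theta_n)\ge-n\delta_n$, and $\hat\theta_n$ is consistent. Summing over the shells gives $\hat v_n:=\sqrt n(\hat\theta_n-\theta_\tau)=O_P(1)$.

*Step 4: The local expansion.* Fix $R$, and put $\gamma_v=\sqrt n\,g_{\theta_\tau+v/\sqrt n}$ for $|v|\le R$. By (A.11),

$$\sup_{v,t}|\gamma_v(t)|/\sqrt n\le LR\sqrt{\kappa_n/n}\to0.$$

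We may therefore expand the logarithm uniformly in $v$ and $t$:

$$\Lambda_n(\theta_\tau+v/\sqrt n)=2\mathbb G_n(\gamma_v)-\|\gamma_v\|^2-\{1+o(1)\}\int\gamma_v^2f\,dt.\tag{A.14}$$

By (A.12), $\|\gamma_v\|^2\to v'Jv/4$ uniformly. The family $\gamma_v^2$ vanishes at $v=0$, and by (A.11) it is Lipschitz in $\|\cdot\|$ with constant $2L^2R\sqrt{\kappa_n}$. Thus (A.9) gives

$$\sup_v\Big|\int\gamma_v^2f\,dt-\|\gamma_v\|^2\Big|=n^{-1/2}\sup_v|\mathbb G_n(\gamma_v^2)|=O_P\big(\sqrt{\kappa_n/n}\big)=o_P(1).$$

The family $e_v=2\gamma_v-v'u_n$ has a Lipschitz constant bounded in $n$, and $\sup_v\|e_v\|\to0$ by (A.12). Hence $\mathbb G_n(e_v)\to0$ in probability on any finite net, and (A.9) makes the convergence uniform.

Let $\Delta_n=n^{-1/2}\sum u(X_i)$. The summands of $\mathbb G_n(u_n)-\Delta_n$ are centered, so (B3) gives

$$E|\mathbb G_n(u_n)-\Delta_n|^2=E|K_nu_n(X)-u(X)|^2\le E|u_n(T)-u(X)|^2\to0.$$

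Substituting in (A.14), we obtain, uniformly for $|v|\le R$,

$$\Lambda_n(\theta_\tau+v/\sqrt n)=v'\Delta_n-\tfrac12v'Jv+o_P(1).$$

Both $\hat v_n$ and $J^{-1}\Delta_n$ are bounded in probability. Comparing the criterion at these two points gives

$$(\hat v_n-J^{-1}\Delta_n)'J(\hat v_n-J^{-1}\Delta_n)\le2n\delta_n+o_P(1),$$

which proves (6.1).

### A.8. Proof of Proposition 1

In either case, for fixed $n$ and bounded $A$, we have $\int_AK_n(x,t)\,dt\to0$ as $|x|\to\infty$. For $n=2^i$, take an integer $N\ge4ne^{2n}$. We can successively choose points $x_1,\ldots,x_N$ and disjoint bounded sets $A_1,\ldots,A_N$ with $\int_{A_j}K_n(x_j,t)\,dt\ge1/2$. Let $Q_i$ be uniform on these points, and set $M_\tau=\sum_{i\ge1}2^{-i}Q_i$.

At $n=2^i$, at least half of the $A_j$ satisfy $\int_{A_j}p\,dt\le2/N$. The function $s\log(1+s)$ is convex, so for each such $j$ Jensen's inequality on $A_j$ gives

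$$\xi_n(x_j)\ge\tfrac12\log\{1+N/(4n)\}\ge n.$$

These points have total $M_\tau$-mass at least $1/(2n)$. Hence $E\min\{n,\xi_n(X)\}\ge1/2$ whenever $n$ is a power of two, and (c) fails in probability. The necessity part of Theorem 1, which does not use (B1), completes the proof.

### A.9. Proof of Theorem 4

The kernel (7.1) vanishes for $t\notin[-1,2]^d$. On that cube it lies between $\epsilon_n3^{-d}$ and $\|K\|_\infty h_n^{-d}+\epsilon_n3^{-d}$. Thus (B2) holds with $\mathcal X=\mathbb R^d$ and

$$\kappa_n=1+\frac{3^d\|K\|_\infty}{\epsilon_nh_n^d}=o(n).$$

Whatever the distribution of $X$, we have $|T-\psi(X)|\le\sqrt d\,h_n$ with probability at least $1-\epsilon_n$. For every bounded Lipschitz function $b$, it follows that

$$\sup_M\Big|\int b(t)\,m_n^*(t;M)\,dt-\int b\{\psi(x)\}\,dM(x)\Big|\to0.$$

The $L_1$ convergence in (B1) therefore implies $M_n\circ\psi^{-1}\to M_\tau\circ\psi^{-1}$ weakly. Since $\psi$ is one-to-one and maps open sets to open sets, the portmanteau theorem gives $M_n\to M_\tau$. This proves (B1).

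Given $g\in L_2(M_\tau)$, choose a bounded Lipschitz $b$ with $E[b\{\psi(X)\}-g(X)]^2<\epsilon$. Since $E[b(T)-b\{\psi(X)\}]^2\to0$, we have $\limsup E\{b(T)-g(X)\}^2\le\epsilon$. The conditional expectation is the best predictor, so (B3) follows. Parts (i) and (ii) now follow from Theorems 1 and 3.

For the converse, let $\psi(X)$ be uniform on $(0,1)^d$. Then $p\le1$, so for every $x$,

$$\xi_n(x)\ge(1-\epsilon_n)\int K(u)\log\Big\{1+\frac{(1-\epsilon_n)K(u)}{nh_n^d}\Big\}du.$$

This is bounded away from zero along any subsequence on which $nh_n^d$ is bounded. Hence (c) fails in probability.

### A.10. Proof of Corollary 4

Write $D_{n,h}$ for $D_n(M_\tau)$ at bandwidth $h$. We show that $D_{n,\hat h_n}\to0$ almost surely.

For the normal kernel, smoothing at $h\ge h_n$ is smoothing at $h_n$ followed by a further convolution. The data processing inequality gives $D_{n,\hat h_n}\le D_{n,h_n}$, which tends to zero by Theorems 1 and 2.

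In the second case, note that $q_h$ increases with $h$. Every nonrandom bandwidth sequence in $[h_n,h_{\max}]$ therefore satisfies (4.2). By the proof of Theorem 1, $a_n(h)\to0$ along every such sequence, and hence uniformly over this interval. From (A.3) and (A.8), for $h\in[h_n,h_{\max}]$,

$$D_{n,h}\le e^{2A}\bar\lambda_n+\bar\rho_h+a_n(h)+Y_n(h)-EY_n(h),$$

where $\lambda_n$ is computed at $h_n$. The bounds in (F) and (4.1) are uniform in $h$ and decay faster than any power of $n$. A union bound over the possible values of $\hat h_n$ and the Borel-Cantelli lemma give $\limsup D_{n,\hat h_n}\le\omega(A)$ almost surely. Now let $A\to\infty$.

In both cases, Pinsker's inequality gives $L_1$ convergence of the smoothed densities as in Section A.3. Lemma 1, applied to the bounded sequence $\hat h_n$ on each sample path, finishes the proof.
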